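# The Hardness of Improving the Sufficient Partition Bound for Two-stage Stochastic Programs with Fixed Recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

A scenario partition is sufficient if averaging the scenarios in each cluster preserves the optimal value. Van Ackooij, de Oliveira and Song construct a sufficient partition with at most $n+|E|$ clusters, where $n$ is the number of first-stage variables minus the number of first-stage equations, and $E$ is the set of second-stage dual extreme points. We show that, unless P = NP, no polynomial-time algorithm can be guaranteed to save even one cluster when a saving is possible. For every fixed recourse matrix and recourse cost with $|E|\ge2$, and every fixed $n\ge1$, it is NP-hard to distinguish instances that need only $|E|$ clusters from instances that need $n+|E|$. These instances have a random technology matrix and large coefficients. With a random technology matrix having entries in $\{0,\pm1\}$ and a growing first stage, it is NP-hard to distinguish two clusters from polynomially many, even with an inverse polynomial tolerance. When the recourse matrix, the recourse cost and the number of first-stage variables are fixed, we give a polynomial-time algorithm that exceeds the minimum by at most $n$ clusters, which matches the lower bound.

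**Keywords:** Stochastic programming; scenario partitions; hardness of approximation

## 1 Introduction

We consider the two-stage stochastic linear program

$$z^*=\min_{x\in X}\; c^{\mathsf T}x+\sum_{i\in N}p_i\,Q(x;\xi_i),\tag{1}$$

where $N$ is a finite scenario set, scenario $i$ has probability $p_i>0$ and data $\xi_i=(h_i,T_i)$, and

$$Q(x;\xi_i):=\min_{y\ge0}\{q^{\mathsf T}y\mid T_ix+Wy\ge h_i\}=\max_{\lambda\in D}\,(h_i-T_ix)^{\mathsf T}\lambda .\tag{2}$$

All scenarios share the nonempty polyhedron $D:=\{\lambda\in\mathbb R^{m_2}_+\mid W^{\mathsf T}\lambda\le q\}$. Its set of extreme points is denoted by $E$. Unless stated otherwise, $X=\{x\in\mathbb R^{n_1}_+\mid Ax=b\}$, where $A$ has $m_1$ linearly independent rows, and we put $n:=n_1-m_1$. We assume rational data, relatively complete recourse and a finite value $z^*$.

For a partition $\mathcal P$ of $N$ and a cluster $P\in\mathcal P$, let $\pi_P=\sum_{i\in P}p_i$ and $\xi_P^{\mathtt{av}}=\sum_{i\in P}p_i\xi_i/\pi_P$. The partition-based master problem

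$$z(\mathcal P):=\min_{x\in X}\;c^{\mathsf T}x+\sum_{P\in\mathcal P}\pi_P\,Q(x;\xi_P^{\mathtt{av}})\tag{3}$$

satisfies $z(\mathcal P)\le z^*$, and $\mathcal P$ is called *sufficient* if equality holds. Let $L^*$ be the smallest size of a sufficient partition. For nondegenerate $D$, van Ackooij, de Oliveira and Song [14, Theorem 2.1] prove that

$$L^*\le n+|E|.\tag{4}$$

Their partition is read off a basic optimal dual solution of (1), so it can be computed in polynomial time. A given instance may admit a much smaller one. We ask how much of this saving an efficient algorithm can recover.

Partitions guided by dual solutions were developed in [6] for conditional value-at-risk and in [13] for two-stage programs. The latter work obtains a bound of type (4) for simple recourse and proposes merging clusters to keep partitions small. Extensions to continuous distributions, with conditions for exactness, appear in [7, 11]. To our knowledge, no hardness result for computing or approximating $L^*$ has been published.

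Hardness is known for some related problems. Optimal scenario reduction in the Wasserstein distance is NP-hard but admits constant-factor approximations; see [12]. A different notion of sufficiency, concerning observations of an unknown cost vector, leads to NP-hard problems in [15]. Closest to our subject is the inapproximability of the sparsest solution of a linear system [1, 2]. However, $L^*$ counts distinct values rather than nonzero entries. A solution with two nonzero entries can be found by enumeration, whereas our hard instances have solutions with only two distinct values.

We obtain three main results.

- Fix any $(W,q)$ with $|E|\ge2$, any $n\ge1$ and any $k\in\{2,\dots,|E|\}$. With a random technology matrix and binary-encoded data, it is NP-hard to distinguish $L^*=k$ from $L^*=k+n$ (Theorem 4.1). For simple recourse with one row, (4) gives $n+2$ clusters. Finding a sufficient partition with $n+1$ clusters is then NP-hard even if two clusters suffice.
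- For one-row simple recourse with a growing first stage, a polynomial gap remains when $T_i$ has entries in $\{0,\pm1\}$ and a tolerance is allowed. It is NP-hard to distinguish $L^*\le2$ from the case where every partition with at most $2|N|^{1/20}$ clusters loses at least $|N|^{-2}$ in value (Theorem 4.2).
- For fixed $W$, $q$ and $n_1$, a sufficient partition with at most $n+\min\{L^*,|E|\}$ clusters can be computed in polynomial time (Theorem 4.3). Thus the gap in the first result is the widest possible, unless P = NP.

The main step is an elementary reduction from Subset Sum to a linear system that either has a binary solution or has only solutions with many distinct entries. It does not use the PCP theorem. It draws on two known ideas: identifying integers by their residues modulo small primes [10], and recovering a global solution from short lists of consistent local assignments [2, 3]. The rank-preserving matrices of Gabizon and Raz [8] then turn the resulting gap into an exact one.

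Section 2 relates partitions to linear systems, and Section 3 contains the reduction. The three results are proved in Section 4.

## 2 Partitions, dual solutions and linear systems

### 2.1 A dual description of sufficient partitions

For $\lambda=(\lambda_i)_{i\in N}\in D^N$, define

$$g(\lambda):=\inf_{x\in X}\Big\{c^{\mathsf T}x+\sum_{i\in N}p_i(h_i-T_ix)^{\mathsf T}\lambda_i\Big\}.\tag{5}$$

The following consequence of duality underlies the constructions in [13, 14].

**Lemma 2.1** *The value $z(\mathcal P)$ is the maximum of $g$ over those $\lambda\in D^N$ that are constant on each cluster of $\mathcal P$. Consequently, $L^*$ is the least number of distinct vectors $\lambda_i$ in a maximizer of $g$ over $D^N$.*

*Proof.* By (2),
$$\pi_PQ(x;\xi^{\mathtt{av}}_P)=\max_{\lambda_P\in D}\sum_{i\in P}p_i(h_i-T_ix)^{\mathsf T}\lambda_P.$$
Problem (3) is a feasible linear program, so duality allows us to exchange the minimum and the maximum. This proves the first statement. The partition into singletons gives $\max g=z^*$. Hence $\mathcal P$ is sufficient exactly when some maximizer of $g$ is constant on its clusters. □

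### 2.2 From linear systems to stochastic programs

We call an integer system $B\theta=\beta$ with $J$ columns *feasible* if it has a solution in $[0,1]^J$. For a feasible system, let

$$\varphi(B,\beta):=\min\Big\{\big|\{\theta_1,\dots,\theta_J\}\setminus\{0,1\}\big| \;:\; B\theta=\beta,\ \theta\in[0,1]^J\Big\}$$

be the least number of distinct fractional values in a solution.

**Lemma 2.2** *Fix $(W,q)$ and an integer $k$ with $2\le k\le|E|$. From a feasible system $B\theta=\beta$ with $n$ rows and $J$ columns, one can construct in polynomial time an instance of (1) with $n_1=n+1$, $m_1=1$ and $J+k$ equally likely scenarios, such that*
$$L^*=k+\varphi(B,\beta).$$
*The instance has compact $X$ and relatively complete recourse, and the all-ones vector $\mathbf 1$ is an optimal solution.*

*Proof.* Since $D$ has at least two extreme points, it has a bounded edge. Choose distinct extreme points $\hat\lambda^1,\dots,\hat\lambda^k$ such that $[\hat\lambda^1,\hat\lambda^2]$ is an edge, and put $d=\hat\lambda^2-\hat\lambda^1$. Choose a rational vector $h^0$ whose set of maximizers over $D$ is this edge. For $l=1,\dots,k$, choose a rational vector $h^l$ whose unique maximizer is $\hat\lambda^l$.

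Because the edge is bounded, $h^0$ has a negative inner product with every extreme ray of $D$. Hence there is a rational $\varepsilon_0>0$ such that $(h^0+td)^{\mathsf T}\lambda$ is bounded above on $D$ for $|t|\le\varepsilon_0$. These choices depend only on $(W,q)$ and $k$.

Let
$$X=\{x\in\mathbb R^{n+1}_+\mid \mathbf 1^{\mathsf T}x=n+1\},\qquad u(x)=(x_1-1,\dots,x_n-1).$$
Then $u(X)\subset[-n,n]^n$, and $u(\mathbf 1)=0$ is an interior point of $u(X)$. Denote the columns of $B$ by $B_i$, and set $\varepsilon=\varepsilon_0/(1+n\sum_i\|B_i\|_1)$. Define the scenarios by

$$h_i-T_ix=h^0+\varepsilon\,\big(B_i^{\mathsf T}u(x)\big)\,d\quad(i=1,\dots,J),$$
$$h_{J+l}-T_{J+l}x=h^l\quad(l=1,\dots,k).$$

The choice of $\varepsilon$ ensures relatively complete recourse. Finally, set $c_{n+1}=0$ and

$$(c_1,\dots,c_n)^{\mathsf T}=-\frac{\varepsilon}{|N|}\Big((d^{\mathsf T}\hat\lambda^1)\sum_{i=1}^JB_i+\|d\|_2^2\,\beta\Big).$$

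Let $f$ be the objective function of (1). For every $\lambda\in D^N$,

$$g(\lambda)\le c^{\mathsf T}\mathbf 1+\frac1{|N|}\sum_{i\in N}(h_i-T_i\mathbf 1)^{\mathsf T}\lambda_i\le f(\mathbf 1).\tag{6}$$

The second inequality is an equality exactly when
$$\lambda_{J+l}=\hat\lambda^l\quad(l\le k),\qquad \lambda_i=\hat\lambda^1+\theta_id\quad(i\le J)$$
for some $\theta\in[0,1]^J$. For such $\lambda$, the function minimized in (5) is a constant plus
$$\frac{\varepsilon\|d\|_2^2}{|N|}\,(B\theta-\beta)^{\mathsf T}u(x).$$
The first inequality in (6) is therefore an equality exactly when $B\theta=\beta$.

Since the system is feasible, $z^*=f(\mathbf 1)$, and the maximizers of $g$ correspond to its solutions in $[0,1]^J$. Each maximizer uses the $k$ chosen extreme points and one further vector for each distinct fractional value of $\theta$. Lemma 2.1 completes the proof. □

If $D$ is bounded, the formula for $L^*$ also holds without the sign constraints on $x$, by the same proof.

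### 2.3 Reducing the number of equations

In Lemma 2.2, every equation adds one to the bound (4). We now replace a system by $n$ linear combinations of its equations, without creating any new solution that has fewer than $n$ distinct fractional values. The matrix and the degree argument are those of [8], used here over the integers.

**Lemma 2.3** *Let $B\theta=\beta$ be a feasible system with $R$ rows, $J$ columns and all data in $\{0,\pm1\}$. For $n\ge1$, put*
$$t=1+n!\,\big(R(J+1)\big)^n,\qquad C=(t^{jm})_{1\le j\le n,\;1\le m\le R}.$$
*The system $CB\theta=C\beta$ can be computed in time polynomial in $n$, $R$ and $J$, and*
$$\varphi(CB,C\beta)=\min\{\varphi(B,\beta),\,n\}.$$

*Proof.* The entries of $C$ have $O(n^2R\log(2nRJ))$ bits, which gives the running time.

We claim that $\ker(CG)=\ker G$ for every integer matrix $G$ with $R$ rows, at most $n$ columns and entries of absolute value at most $J+1$. It suffices to show that $C$ preserves the rank of $G$. Passing to a column basis, we may assume that $G$ has $\kappa$ independent columns, where $1\le\kappa\le n$. Define the polynomials

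$$G_l(y)=\sum_{m=1}^RG_{ml}\,y^m,\qquad \Delta(y)=\det\big(G_l(y^j)\big)_{j,l=1}^{\kappa}.$$

Then $\Delta(t)$ is a $\kappa\times\kappa$ minor of $CG$.

The polynomial $\Delta$ is not zero. Indeed, invertible column operations multiply $\Delta$ by a nonzero constant, and they allow us to give the polynomials $G_l$ distinct degrees $d_1<\dots<d_\kappa$. In the expansion of the resulting determinant, the identity permutation contributes a term of degree $\sum_jjd_j$. By the strict rearrangement inequality, every other permutation contributes a term of smaller degree.

The coefficients of the original $\Delta$ are integers whose absolute values sum to at most $\kappa!(R(J+1))^\kappa<t$. A nonzero integer root must divide the lowest nonzero coefficient. Thus $\Delta(t)\ne0$, which proves the claim.

Now let $\theta\in[0,1]^J$ satisfy $CB\theta=C\beta$, and suppose that its distinct fractional values are $\alpha_1,\dots,\alpha_a$, with $a<n$. Let $\chi_j$ be the indicator vector of $\{i:\theta_i=\alpha_j\}$, and let $\chi_0$ be that of $\{i:\theta_i=1\}$. The matrix
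$$G=[\,B\chi_0-\beta,\ B\chi_1,\ \dots,\ B\chi_a\,]$$
satisfies the hypotheses of the claim, and $G(1,\alpha_1,\dots,\alpha_a)^{\mathsf T}=B\theta-\beta$. Hence $B\theta=\beta$. This shows that $\varphi(CB,C\beta)\ge\min\{\varphi(B,\beta),n\}$.

Conversely, every solution of the original system solves the new one. Moreover, a vertex of $\{\theta\in[0,1]^J\mid CB\theta=C\beta\}$ has at most $n$ fractional entries. □

## 3 Linear systems that need either two values or many

An instance of Subset Sum consists of nonnegative integers $w_1,\dots,w_s$ and $\tau$. It is *solvable* if some subfamily of the $w_i$ sums to $\tau$. Deciding solvability is NP-complete [9]. After padding with zeros, we assume that $s\ge2$ is a power of two. Let $\ell$ be the least integer such that $\ell\ge s$ and $\tau+\sum_iw_i<2^\ell$.

### 3.1 Ingredients of the construction: residues, consistency and partial sums

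Fix an integer $K\ge2$, and put $M=\ell K^2$. Let $\mathcal R_1$ be the set of the first $M$ primes. For $j=2,3$, let $\mathcal R_j$ be the set of products of between one and $j$ distinct members of $\mathcal R_1$. We shall use the following property.

> **(P)** Given at most $K^2$ nonzero integers of absolute value less than $2^\ell$, some prime in $\mathcal R_1$ divides none of them.

Indeed, their product has absolute value less than $2^M$, so it has fewer than $M$ distinct prime factors.

**Residue variables.** Place $w_1,\dots,w_s$ at the leaves of a complete binary tree. For every node $v$ and every $r\in\mathcal R_3$, introduce a vector of variables $\mu_{v,r}$ indexed by $\mathbb Z_r$. For every internal node $v$ and every $r\in\mathcal R_3$, also introduce a vector $\nu_{v,r}$ indexed by $\mathbb Z_r\times\mathbb Z_r$. In the intended solution, $\mu_{v,r}$ indicates the residue of the sum selected below $v$, and $\nu_{v,r}$ indicates the residues at the two children of $v$.

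For a vector $\nu$ and a set $S$ of indices, we write $\nu(S)$ for the sum of the corresponding entries. The *image* of $\nu$ under a map $\psi$ is the vector with entries $\nu(\psi^{-1}(y))$.

**Consistency equations.** Let $v$ be an internal node with children $v'$ and $v''$. For all $r,\bar r\in\mathcal R_3$ such that $r$ divides $\bar r$, we prescribe four images of $\nu_{v,\bar r}$:

$$\begin{array}{ll}
\text{under }(y,y')\mapsto y\bmod r,&\text{the image is }\mu_{v',r};\\
\text{under }(y,y')\mapsto y'\bmod r,&\text{the image is }\mu_{v'',r};\\
\text{under }(y,y')\mapsto (y+y')\bmod r,&\text{the image is }\mu_{v,r};\\
\text{under }(y,y')\mapsto (y\bmod r,\ y'\bmod r),&\text{the image is }\nu_{v,r}.
\end{array}\tag{7}$$

At the leaves $i=1,\dots,s$ and at the root, we require

$$\mu_{i,r}(y)=0\qquad\text{for } r\in\mathcal R_3,\ y\in\mathbb Z_r\setminus\{0,\ w_i\bmod r\},\tag{8}$$

$$\mu_{\mathrm{root},\rho}(\tau\bmod\rho)=1\qquad\text{for }\rho\in\mathcal R_1.\tag{9}$$

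**Partial sums.** For every internal node $v$ and every prime $\rho\in\mathcal R_1$, number the elements of $\mathbb Z_\rho\times\mathbb Z_\rho$ from $1$ to $\rho^2$. Introduce variables $\sigma_{v,\rho}(j)$ with

$$\sigma_{v,\rho}(j)-\sigma_{v,\rho}(j-1)=\nu_{v,\rho}(j),\qquad j=1,\dots,\rho^2,\tag{10}$$

where $\sigma_{v,\rho}(0):=0$. These variables are binary if $\nu_{v,\rho}$ is a unit vector, and they take many distinct values if $\nu_{v,\rho}$ has large support.

Collect all variables in a vector $\theta\in[0,1]^J$, and write (7)–(10) as $B\theta=\beta$. All data belong to $\{0,\pm1\}$.

### 3.2 Recovering a subset sum from an approximate solution

In a general fractional solution, the residues for different moduli need not come from common integers. The next lemma shows that they essentially do when $\theta$ has few distinct entries. At each node, one prime identifies the members of a short list of true subset sums. Moduli with three prime factors then carry this identification over to every pair of primes.

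**Lemma 3.1** *Suppose that the Subset Sum instance is not solvable. If $\theta\in[0,1]^J$ has at most $K$ distinct entries, then $\|B\theta-\beta\|_1\ge1/(4s^2)$.*

*Proof.* Put $\eta=\|B\theta-\beta\|_1$. In each vector equation in (7), the masses that the two sides give to any set differ by at most $\eta$.

*Short lists.* We first show that, for each internal node $v$ and each $\rho\in\mathcal R_1$, there is a set $H_{v,\rho}\subset\mathbb Z_\rho^2$ such that

$$|H_{v,\rho}|\le K,\qquad \nu_{v,\rho}(\mathbb Z_\rho^2\setminus H_{v,\rho})\le\eta.\tag{11}$$

Omit the subscripts, and let
$$H=\{j\ge1:\sigma(j)>\max_{0\le i<j}\sigma(i)\}.$$
The values of $\sigma$ on $H$ are distinct entries of $\theta$, so $|H|\le K$. Furthermore,

$$\sum_{j\in H}\big(\sigma(j)-\sigma(j-1)\big)\ \ge\ \sum_{j\in H}\big(\sigma(j)-\max_{i<j}\sigma(i)\big)=\max_j\sigma(j)\ \ge\ \sigma(\rho^2).$$

All the increments of $\sigma$ sum to $\sigma(\rho^2)$, so those outside $H$ have a nonpositive sum. Adding the equations (10) for $j\notin H$, with their residuals, gives (11).

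*Induction on the tree.* Define $e_0=\eta$ and $e_{t+1}=4e_t+7\eta$, so that $e_t=(10\cdot4^t-7)\eta/3$. We claim that, for every node $v$ of height $t$, there is a set $S_v$ of at most $K$ subset sums of the numbers below $v$ such that

$$\mu_{v,r}\big(\mathbb Z_r\setminus(S_v\bmod r)\big)\le e_t\qquad\text{for all }r\in\mathcal R_2.\tag{12}$$

At leaf $i$, the set $S_i=\{0,w_i\}$ has this property by (8).

Let $v$ have height $t+1$, and assume the claim for its children $v'$ and $v''$. Apply (P) to the differences between distinct elements of $S_{v'}$ and between distinct elements of $S_{v''}$. Up to sign, there are at most $K(K-1)$ such differences. We obtain a prime $\rho\in\mathcal R_1$ such that reduction modulo $\rho$ is injective on each of the two sets. Define

$$S_v=\{a+a' : a\in S_{v'},\ a'\in S_{v''},\ (a\bmod\rho,\ a'\bmod\rho)\in H_{v,\rho}\}.$$

Its members are subset sums of the numbers below $v$. Each element of $H_{v,\rho}$ corresponds to at most one pair $(a,a')$, so $|S_v|\le K$.

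Fix $r\in\mathcal R_2$, and write $r=\operatorname{lcm}(\rho_1,\rho_2)$ with $\rho_1,\rho_2\in\mathcal R_1$, possibly equal. Put
$$r_j=\operatorname{lcm}(\rho,\rho_j)\in\mathcal R_2\quad(j=1,2),\qquad \bar r=\operatorname{lcm}(\rho,r)\in\mathcal R_3.$$
Call a pair $(y,y')\in\mathbb Z_{\bar r}^2$ *good* if it satisfies the following conditions:

- (i) $y\bmod r_j$ belongs to $S_{v'}\bmod r_j$, for $j=1,2$;
- (ii) $y'\bmod r_j$ belongs to $S_{v''}\bmod r_j$, for $j=1,2$;
- (iii) $(y\bmod\rho,\ y'\bmod\rho)$ belongs to $H_{v,\rho}$.

By (7) and the induction hypothesis, each of the four conditions in (i) and (ii) fails on a set of $\nu_{v,\bar r}$-mass at most $e_t+\eta$. By (7) and (11), condition (iii) fails on a set of mass at most $2\eta$. Since $\nu_{v,\bar r}\ge0$, the pairs that are not good have total mass at most $4e_t+6\eta$.

Let $(y,y')$ be good. By (i), there are $a_1,a_2\in S_{v'}$ with $y\equiv a_j\pmod{r_j}$. Both are congruent to $y$ modulo $\rho$, so $a_1=a_2=:a$. It follows that $y\equiv a\pmod{\bar r}$. In the same way, $y'\equiv a'\pmod{\bar r}$ for some $a'\in S_{v''}$. Condition (iii) gives $a+a'\in S_v$, and therefore $(y+y')\bmod r$ belongs to $S_v\bmod r$.

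The third equation in (7) now bounds the left-hand side of (12) by $(4e_t+6\eta)+\eta=e_{t+1}$. This proves the claim.

*The root.* Since the instance is not solvable, $\tau\notin S_{\mathrm{root}}$. By (P), some $\rho\in\mathcal R_1$ divides none of the numbers $\tau-a$ with $a\in S_{\mathrm{root}}$. The root has height $\log_2s$, so (9) and (12) give

$$1-\eta\le\mu_{\mathrm{root},\rho}(\tau\bmod\rho)\le\frac{10s^2-7}{3}\,\eta .$$

Hence $1\le4s^2\eta$. □

**Proposition 3.1** *There is an absolute constant $C_0$ with the following property. Given a Subset Sum instance and an integer $K\ge2$, one can construct, in time polynomial in $\ell$ and $K$, a feasible system $B\theta=\beta$ with data in $\{0,\pm1\}$ and $J\le C_0\ell^{11}K^{19}$ columns, such that:*

*(a) if the instance is solvable, the system has a solution in $\{0,1\}^J$;*

*(b) otherwise, every $\theta\in[0,1]^J$ with at most $K$ distinct entries satisfies $\|B\theta-\beta\|_1\ge1/J$.*

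*Proof.* Construct (7)–(10). There are fewer than $2\ell$ nodes and at most $M^3$ moduli, and the $M$-th prime is $O(M\log M)$. Thus
$$J=O(\ell M^9\log^6M)=O(\ell^{11}K^{19}).$$
Each modulus has at most eight divisors, so there are $O(J)$ equations.

Suppose that a subfamily sums to $\tau$, and let $a_v$ be the sum of its members below $v$. Take $\mu_{v,r}$ to be the unit vector at $a_v\bmod r$, and take $\nu_{v,r}$ to be the unit vector at $(a_{v'}\bmod r,\ a_{v''}\bmod r)$. Together with their partial sums, these form a binary solution. This proves (a). Statement (b) follows from Lemma 3.1, because
$$J\ge\sum_{\rho\in\mathcal R_1}\rho\ge M^2/2\ge8s^2.$$

It remains to ensure feasibility, which we test by linear programming. If the system is infeasible, then the instance is not solvable, by (a). In that case we output instead the feasible system

$$\sigma_j-\sigma_{j-1}=\nu\quad(j=1,\dots,K+1),\qquad\sigma_{K+1}=1,$$

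where $\sigma_0:=0$. It has $J=K+2$ variables. Consider a point of $[0,1]^J$ with at most $K$ distinct entries and total residual $\eta$. Two of $\sigma_1,\dots,\sigma_{K+1}$ coincide, and adding the equations between them gives $\nu\le\eta$. Combining all the equations then gives $1\le(K+1)\nu+\eta\le J\eta$. Hence (b) holds for this system too. □

## 4 The complexity of finding small sufficient partitions

### 4.1 Saving one cluster is NP-hard

**Theorem 4.1** *Fix $(W,q)$ with $|E|\ge2$, an integer $k$ with $2\le k\le|E|$, and an integer $n\ge1$. Consider instances of (1) with $n_1=n+1$, $m_1=1$, equally likely scenarios, scenario-dependent matrices $T_i$ and binary-encoded data. It is NP-hard to distinguish*
$$L^*=k\qquad\text{from}\qquad L^*=k+n,$$
*even if an optimal first-stage solution is supplied. The same holds when $n$ is part of the input and is restricted to $n\ge|N|^{1/20}$.*

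*Proof.* Apply Proposition 3.1 with $K=n+1$. If the Subset Sum instance is solvable, then $\varphi(B,\beta)=0$. Otherwise, every solution has at least $n+2$ distinct entries, so $\varphi(B,\beta)\ge n$.

Lemma 2.3 gives a feasible system with $n$ rows for which $\varphi$ equals $0$ in the first case and exactly $n$ in the second. Lemma 2.2 turns this system into an instance of (1) with $L^*=k$ or $L^*=k+n$, respectively, and with optimal solution $\mathbf 1$.

The reduction takes time polynomial in $\ell$ and $n$. It produces $|N|=J+k\le C_1\ell^{11}n^{19}$ scenarios, where $C_1$ depends only on $k$. Choosing $n=\lceil C_1\ell^{11}\rceil$ proves the last statement. □

**Corollary 4.1** *Assume P ≠ NP, and fix $n\ge1$ and $(W,q)$ with $|E|\ge2$. No polynomial-time algorithm has either of the following guarantees:*

*(a) whenever $|E|$ clusters suffice, it finds a sufficient partition with fewer than $n+|E|$ clusters;*

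*(b) it always finds a sufficient partition with fewer than $L^*+n$ clusters.*

*Proof.* Sufficiency can be checked by solving (1) and (3). Either algorithm would therefore distinguish the two cases of Theorem 4.1 with $k=|E|$. □

The corollary places no restriction on how the partition is produced. It covers every polynomial-time combination of refinement, clustering and merging, including procedures that first solve the full problem (1).

### 4.2 Small coefficients and inexact partitions

Lemma 2.3 introduces large coefficients, and Theorem 4.1 concerns exact equality of optimal values. The next result shows that a polynomial gap depends on neither feature. We use simple recourse with one row, that is, $W=q=1$. Then $D=[0,1]$ and $Q(x;\xi_i)=\max\{0,h_i-T_ix\}$.

**Theorem 4.2** *Consider instances of (1) with $W=q=1$, $X=[-1,1]^{n_1}$ and equally likely scenarios, where $n_1$ is part of the input, $h_i=0$, and all entries of $T_i$ and $|N|c$ belong to $\{0,\pm1\}$. It is NP-hard to distinguish the following cases:*

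*(a) $L^*\le2$;*

*(b) every partition with at most $2|N|^{1/20}$ clusters satisfies $z(\mathcal P)\le z^*-|N|^{-2}$.*

*In particular, approximating $L^*$ within a factor $|N|^{1/20}$ is NP-hard for these instances.*

*Proof.* Apply Proposition 3.1 with $K=\max\{2,\lceil2^{20}C_0\ell^{11}\rceil\}$, so that $K\ge2J^{1/20}$. Let $n_1$ be the number of rows of $B$. Take $N=\{1,\dots,J\}$, $T_i=-B_i^{\mathsf T}$ and $c=-\beta/J$. For $\theta\in D^N=[0,1]^J$,

$$g(\theta)=\min_{x\in[-1,1]^{n_1}}\frac1J(B\theta-\beta)^{\mathsf T}x=-\frac1J\|B\theta-\beta\|_1 .$$

The system is feasible, so $z^*=0$. If the Subset Sum instance is solvable, a binary solution gives $L^*\le2$ by Lemma 2.1. Otherwise, every $\theta$ that is constant on the clusters of a partition of size at most $K$ satisfies $g(\theta)\le-J^{-2}$. Lemma 2.1 then gives (b). □

The gap also survives small perturbations. Changing every $h_i$ by at most $|N|^{-2}/8$ changes $z^*$ and each $z(\mathcal P)$ by at most this amount. The loss of the two-cluster partition in (a) is then at most $|N|^{-2}/4$, while the losses in (b) remain at least $3|N|^{-2}/4$.

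### 4.3 An algorithm matching the lower bound

We now show that $|E|$ in (4) can be replaced algorithmically by $\min\{L^*,|E|\}$ when $W$, $q$ and $n_1$ are fixed. We search for a few points of $D$, not necessarily extreme, that preserve the optimal value. We then apply the basic-solution argument of [13, 14] to their convex hull.

**Algorithm 1** SUFFICIENT PARTITION FROM A SMALL SET OF DUAL VECTORS

**Step 0 (initialization).** Solve (1) to obtain $z^*$, and set $k=1$.

**Step 1 (dual vectors).** Decide whether there exist $y_1,\dots,y_k\in D$ such that
$$c^{\mathsf T}x+\sum_{i\in N}p_i\max_{1\le j\le k}(h_i-T_ix)^{\mathsf T}y_j\ge z^*\qquad\text{for all }x\in X.\tag{13}$$
If so, compute such vectors. Otherwise, increase $k$ by one and repeat this step.

**Step 2 (assignment).** Eliminate the free variable $\pi$ from the following linear program, and compute a basic optimal solution:
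$$\begin{aligned}\max_{\pi,\ \theta\ge0,\ \zeta\ge0}\quad&b^{\mathsf T}\pi+\sum_{i,j}p_i\theta_{ij}h_i^{\mathsf T}y_j\\
\text{s.t.}\quad&A^{\mathsf T}\pi+\sum_{i,j}p_i\theta_{ij}T_i^{\mathsf T}y_j+\zeta=c,\\
&\sum_j\theta_{ij}=1\qquad(i\in N).\end{aligned}\tag{14}$$

**Step 3 (partition).** Put $\lambda_i=\sum_j\theta_{ij}y_j$, and group the scenarios with equal $\lambda_i$.

The running time rests on two published results.

- For a fixed number of variables and a fixed degree, cylindrical algebraic decomposition runs in polynomial time [4, Chap. 11]. It lists the realizable sign patterns of a family of rational polynomials, decides quantified formulas in them, and finds a point of any nonempty set defined by such a formula. This point has polynomial encoding length, and its coordinates lie in a real number field of bounded degree.
- Linear programs over a real number field of bounded degree can be solved exactly in time polynomial in their encoding length [5].

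**Theorem 4.3** *Algorithm 1 returns a sufficient partition with at most $n+\min\{L^*,|E|\}$ clusters. For fixed $W$, $q$ and $n_1$, it runs in polynomial time.*

*Proof.* By Lemma 2.1, some maximizer of $g$ uses $L^*$ distinct vectors, and these satisfy (13). By relatively complete recourse, the points of $E$ also satisfy (13). Step 1 therefore ends with $k\le\min\{L^*,|E|\}$.

The left-hand side of (13) is at most the objective of (1), so its minimum over $X$ equals $z^*$. Problem (14) is the dual of this minimization and has the same value. By weak duality, the vectors in Step 3 satisfy $g(\lambda)\ge z^*$. Hence the partition is sufficient.

After elimination of $\pi$, problem (14) has $n+|N|$ equations in nonnegative variables. A basic solution thus has at most $n+|N|$ positive entries $\theta_{ij}$. Every scenario has at least one, so at most $n$ scenarios have more than one. For all other scenarios, $\lambda_i\in\{y_1,\dots,y_k\}$. There are therefore at most $k+n$ clusters.

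For the running time, note that $k\le|E|$ is bounded, so $(x,y_1,\dots,y_k)$ has a bounded number of coordinates. List the realizable sign patterns of the quadratic polynomials $(h_i-T_ix)^{\mathsf T}(y_j-y_{j'})$. On each pattern, the left-hand side of (13) is a single quadratic polynomial. Thus (13) can be written as a quantified formula of polynomial length, and the first cited result carries out Step 1. The second carries out Step 2, where a basic optimum can be obtained by lexicographic minimization over the optimal face. □

Some restriction on the second stage is necessary in Theorem 4.3.

**Proposition 4.1** *For every $\varepsilon>0$, it is NP-hard to approximate $L^*$ within a factor $|N|^{1-\varepsilon}$ when $m_2$ is part of the input. This holds even for $W=I$, $q=\mathbf 1$, $T_i=0$ and $n=0$.*

*Proof.* Orient the edges of a graph with vertex set $N$, and use one second-stage row for each edge. Let $X$ be a single point. Let $h_i$ have entry $1$ on the edges leaving $i$, entry $-1$ on those entering $i$, and entry $0$ elsewhere.

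Here $D$ is the unit cube. The optimal dual vectors of scenario $i$ are those equal to $1$ on its outgoing edges and $0$ on its incoming edges. A set of scenarios has a common optimal dual vector exactly when it is an independent set. By Lemma 2.1, $L^*$ is the chromatic number, which is NP-hard to approximate within $|N|^{1-\varepsilon}$ [16]. □

## 5 Conclusions

For fixed $W$, $q$ and $n_1$, the term $|E|$ in the bound of [14] can be replaced in polynomial time by $\min\{L^*,|E|\}$. If $|E|\ge2$, $n\ge1$ and the technology matrix may be random, the additive term $n$ cannot be replaced by $n-1$ unless P = NP. When the first stage grows, a polynomial gap remains for one-row simple recourse with small coefficients and an inverse polynomial tolerance.

These are worst-case statements about partition size, and they are compatible with the good running times reported in [13, 14]. Algorithm 1 serves to locate the complexity threshold and is not intended as a practical method. Two questions remain open: (a) whether the exact gap between $2$ and $n+2$ is NP-hard with polynomially bounded coefficients when $n$ grows, and (b) whether the exponent $1/20$ in Theorem 4.2 can be brought arbitrarily close to one.
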